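# Limits to the robustness of convex projection indices

Claude

*Autonomous unpublished manuscript*

**Summary.** Nason's robustness experiment asks whether a one-dimensional projection index prefers two normal clusters to one cluster with a movable outlier. One of his Student's $t$ indices changes its behaviour at the contamination $\epsilon^*=(1-1/\sqrt3)/2$. We show that this number limits every index that is a convex functional of the sphered density, a class containing all the indices in his study. Once contaminations up to $\epsilon^*+\Delta$ are admitted, any finite-variance signal in sufficiently strong normal noise has a sphered density that is an exact mixture of outlying projections. Hence, for cluster separations below a constant times $\Delta^{3/4}$, every convex index satisfying a mild continuity condition rates some outlier at least as highly as the clusters. For small $\Delta$ a bounded cosine index attains this order, whereas kurtosis needs separation of order $\Delta^{1/4}$. We also show that the critical contamination of the unweighted $L^2$ Student's $t$ index does not depend on its degrees of freedom. All results concern population densities.

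**Keywords:** Exploratory projection pursuit; Switch point; Normal mixtures; Ornstein–Uhlenbeck semigroup; Outlier contamination

## 1 Introduction

Projection pursuit ranks low-dimensional views of multivariate data by means of an index. A persistent difficulty is that an index built to find clusters also rewards outliers. Nason (2001) measured this tendency by sliding an outlier away from two clusters and recording the *switch point* at which the index begins to prefer it. He also found that the $L^2$ distance from a sphered Student's $t$ density adapts to the size of the departing group. It initially falls if the group has mass below

$$\epsilon^*=(1-1/\sqrt3)/2\approx0.2113,$$

and rises if the mass lies between $\epsilon^*$ and $1/2$.

Could a better index go on ignoring the group beyond $\epsilon^*$, and still see clusters? The number is familiar as the mixing proportion at which two normal components of equal variance have zero excess kurtosis (Preston, 1953). It therefore governs kurtosis-based projection pursuit (Peña and Prieto, 2001; Radojičić, Nordhausen and Virta, 2021) and fourth-moment invariant co-ordinate selection (Tyler, Critchley, Dümbgen and Oja, 2009). Becquart *et al.* (2024) study corresponding thresholds for more groups. These results concern particular procedures. They suggest that an index using the whole density might do better.

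We prove that, for sphered projections of normal clusters, no *convex* index can do so without losing weakly separated clusters. We also determine the order of that loss near $\epsilon^*$. No differentiability of the index or convergence of a moment expansion is assumed, because the obstruction is an exact identity between densities. We know of no earlier bound covering this class of indices.

Section 2 describes the experiment, Section 3 states the identity and Section 4 applies it. The identity is proved in the appendix.

Throughout, $Z$ is standard normal with density $\phi$ and is independent of the other variables. A variable is *sphered* if it has mean zero and variance one. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless otherwise indicated.

## 2 The robustness experiment

### 2.1 Distributional setup

Nason's experiment has three bivariate normal components with identity covariance. Two have weight $(1-\epsilon)/2$ each and centres $(\pm\mu,0)$. The third has weight $\epsilon\le1/2$ and centre $(0,\eta)$. Write $f^H_{\epsilon,\mu}$ and $f^V_{\epsilon,\eta}$ for the sphered horizontal and vertical marginals. We let $\eta$ have either sign, which makes no difference for an index invariant under reflection.

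**Definition 1 (Strength)** *For sphered $M$ and $0\le\rho<1$, let $f_{M,\rho}$ be the density of $\rho M+(1-\rho^2)^{1/2}Z$. We call $\rho$ its* strength.

For $|x|\ge1$ let $B_x$ be the sphered variable that equals $x$ with probability $1/(1+x^2)$ and equals $-1/x$ otherwise. We call $f_{B_x,\rho}$ an *outlying projection* with contamination $\epsilon=1/(1+x^2)$. It equals $f^V_{\epsilon,\eta}$ when $x$ and $\eta$ have the same sign and

$$\rho^2/(1-\rho^2)=\epsilon(1-\epsilon)\eta^2. \tag{1}$$

Similarly $f^H_{\epsilon,\mu}=f_{H_\epsilon,\rho}$ with $\rho^2/(1-\rho^2)=(1-\epsilon)\mu^2$. Here $H_\epsilon$ is symmetric, equals zero with probability $\epsilon$, and otherwise equals $\pm(1-\epsilon)^{-1/2}$. Thus the horizontal strength satisfies

$$\min(\mu^2,1)/3\le\rho^2\le\mu^2. \tag{2}$$

The excess kurtosis of $B_x$ is

$$m_4(x)=x^2+x^{-2}-4=-\frac{6(\epsilon-\epsilon^*)(1-\epsilon^*-\epsilon)}{\epsilon(1-\epsilon)}.$$

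It vanishes at $x_*=(2+\sqrt3)^{1/2}<2$, and

$$6(\epsilon-\epsilon^*)\le-m_4(x)\le24(\epsilon-\epsilon^*)\qquad(\epsilon^*\le\epsilon\le1/2). \tag{3}$$

The variable $B_*=B_{x_*}$ satisfies $B_*^4=4B_*^2-1$. Its second, fourth and sixth moments are therefore $1$, $3$ and $11$, and

$$\mathbb EB_*^{2i}<\mathbb EZ^{2i}\qquad(i\ge3). \tag{4}$$

### 2.2 Convex indices

Large values of an index indicate interesting projections.

**Definition 2 (Convex index)** *A functional $I$ of sphered densities is* convex *if it satisfies Jensen's inequality*

$$I\Big(\int f_\theta\,d\pi(\theta)\Big)\le\int I(f_\theta)\,d\pi(\theta).$$

*We require this only for mixtures of outlying projections on which $I$ is bounded above.*

The Friedman–Tukey, entropy, Friedman, Hall and natural Hermite indices are integrals of convex functions of the density. So are Nason's weighted $L^2$ indices and his index $-\int f^{1-2/(\nu+1)}$. The moment indices that he compares are convex quadratic functions of finitely many expectations. All are therefore convex.

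**Definition 3 (Never switching)** *The index $I$* never switches at $(\mu,\epsilon_0)$ *if*

$$I(f^H_{\epsilon,\mu})>I(f^V_{\epsilon,\eta})\qquad\text{for all }0\le\epsilon\le\epsilon_0\text{ and }\eta\in\mathbb R.$$

This says that the switch point is infinite at every contamination up to $\epsilon_0$.

## 3 Weak clusters are made of outliers!

**Theorem 1 (Mixture representation)** *There is an absolute constant $A$ with the following property. Let $0<\Delta\le1/2-\epsilon^*$ and $s_\Delta=A\Delta^{-3/4}$. For every sphered $M$ there is a probability measure $\pi$ on*

$$\{(x,s):\ (1+x^2)^{-1}\le\epsilon^*+\Delta,\ \ 1\le s\le s_\Delta\}$$

*such that*

$$f_{M,\rho}=\int f_{B_x,s\rho}\,d\pi(x,s)\qquad\text{for all }0\le\rho<1/s_\Delta. \tag{5}$$

The variable $M$ may describe any number of clusters and need have no moments beyond the second. Theorem 2 below implies that (5) fails for the horizontal projection when $\Delta=0$ and $\mu>0$. It also implies that $s_\Delta$ cannot be replaced by $o(\Delta^{-3/4})$.

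Location-scale mixtures of normal densities are well known to be non-identifiable; see Teicher (1960), and Nguyen and Nguyen (2026) for a treatment through the heat equation. The difficulty in (5) is that the normal components must occur in pairs, with each pair both sphered and unbalanced.

Jensen's inequality gives an immediate consequence.

**Corollary 1** *Let $I$ be convex, let $\Delta$ be as in Theorem 1 and let $0<r<1$. Suppose that $I(f)\le I(\phi)$ for every outlying projection $f$ with contamination at most $\epsilon^*+\Delta$ and strength at most $r$. Then $I(f_{M,\rho})\le I(\phi)$ for every sphered $M$ and every $\rho\le r/s_\Delta$.*

Such an index rates no sufficiently weak signal above pure noise.

## 4 Consequences for projection indices

### 4.1 The smallest separation that can be protected

Define the bounded linear index

$$I^{\rm COS}(f)=-\int\cos(y)f(y)\,dy.$$

Contrasts based on the characteristic function are not new; see, for example, Kumar *et al.* (2024). This one turns out to have the best possible order of robustness among convex indices.

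**Theorem 2 (Optimal separation)** *There are absolute constants $c,C,\Delta_0>0$ such that the following hold.*

*(a) Let $0<\Delta\le1/2-\epsilon^*$ and $0<\mu\le c\Delta^{3/4}$. Let $I$ be convex, with $I(f^H_{\epsilon,\mu})$ finite and continuous in $\epsilon\in[0,1/2]$. Then there are $\epsilon\le\epsilon^*+\Delta$ and $\eta$ such that*

$$I(f^V_{\epsilon,\eta})\ge I(f^H_{\epsilon,\mu}),\qquad \epsilon^{1/2}|\eta|\le C\Delta^{-3/4}\mu.$$

*(b) If $0\le\Delta\le\Delta_0$ and $\mu>C\Delta^{3/4}$, then $I^{\rm COS}$ never switches at $(\mu,\epsilon^*+\Delta)$. In particular it never switches at $(\mu,\epsilon^*)$ for any $\mu>0$.*

**Proof:** (a) Take $c=1/(2A)$, and let $\epsilon_1$ maximize $I(f^H_{\epsilon,\mu})$ over $[0,\epsilon^*+\Delta]$. By (2) and Theorem 1, $f^H_{\epsilon_1,\mu}$ is a mixture of outlying projections of strength at most $s_\Delta\mu\le1/2$. By convexity one of them satisfies

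$$I(f^V_{\epsilon,\eta})\ge I(f^H_{\epsilon_1,\mu})\ge I(f^H_{\epsilon,\mu}).$$

The bound on $\eta$ follows from (1).

(b) Put $d_M(s)=\mathbb Ee^{isM}-e^{-s^2/2}$. Then

$$I^{\rm COS}(f_{M,\rho})-I^{\rm COS}(\phi)=-e^{-(1-\rho^2)/2}\operatorname{Re}d_M(\rho). \tag{6}$$

Since $\mathbb EH_\epsilon^4\le2$, the alternating Taylor bounds give

$$\operatorname{Re}d_{H_\epsilon}(\rho)\le\rho^4/12-\rho^4/8+\rho^6/48\le-\rho^4/48 .$$

For the outlying projections we may take $x\ge1$. The variable $B_x^2$ has mean one and takes the values $x^{\pm2}$, so it increases with $x$ in the convex order. Hence $\mathbb EB_x^6\le11$ for $x\le x_*$. For contaminations in $[\epsilon^*,\epsilon^*+\Delta]$ we obtain from (3)

$$\operatorname{Re}d_{B_x}(\rho)\ge\frac{m_4(x)\rho^4}{24}+\frac{(15-11)\rho^6}{720}-\frac{\rho^8}{384}\ge-\Delta\rho^4+\frac{\rho^6}{360}\ge-C\Delta^3. \tag{7}$$

In particular $\operatorname{Re}d_{B_*}(\rho)\ge0$.

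Now let $x>x_*$. If $\rho x\le\pi$, then $v\mapsto\cos(\rho\sqrt v)$ is convex on $[0,x^2]$, so $\operatorname{Re}d_{B_x}(\rho)\ge\operatorname{Re}d_{B_*}(\rho)\ge0$. If $\rho x>\pi$, the same sign follows from

$$1-\mathbb E\cos(\rho B_x)\le\frac5{2x^2}<\frac{5\rho^2}{2\pi^2}<\frac{3\rho^2}8\le1-e^{-\rho^2/2}.$$

Thus (6) is at most $C\Delta^3$ for every admitted outlying projection. By (2) it is at least $c\min(\mu^4,1)$ for the horizontal projection. □

For comparison, let $\kappa_3$ and $\kappa_4$ denote the third and fourth cumulants. The index $-\kappa_4$ equals $-m_4(x)\rho^4$ on $f_{B_x,\rho}$. By (2) and (3) it needs $\mu$ of order $\Delta^{1/4}$ never to switch, for small $\Delta$. The improvement to $\Delta^{3/4}$ comes from the sixth-order term in (7).

Convexity cannot be dropped from part (a). The index $-\kappa_4-K|\kappa_3|^{4/3}$ is positive on every horizontal projection with $\mu>0$. On $f_{B_x,\rho}$ it equals $\rho^4(2-z^2-K|z|^{4/3})$, where $z=x-1/x$. Given $\epsilon_0<1/2$, a large enough $K$ makes it never switch at $(\mu,\epsilon_0)$ for all $\mu>0$.

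### 4.2 The Student's $t$ index has the same threshold for every $\nu$

Let $t_\nu$ be the sphered Student's $t$ density, and let $I_\nu(f)=\int(f-t_\nu)^2$. This is the index that Nason denotes by $I^{\rm TL2}_{\nu,0}$.

**Proposition 1** *Fix $\nu>2$.*

*(a) For each $\epsilon_0<\epsilon^*$ there is $r>0$ such that $I_\nu(f)<I_\nu(\phi)$ for every outlying projection $f$ with contamination at most $\epsilon_0$ and strength in $(0,r]$.*

*(b) If $M$ is sphered and bounded with $\mathbb EM^4<3$, then $I_\nu(f_{M,\rho})>I_\nu(\phi)$ for all small $\rho>0$.*

**Proof:** Constants here may depend on $\nu$ and $\epsilon_0$, and in (b) on $M$. For $f=f_{M,\rho}$, Parseval's identity gives

$$2\pi\{I_\nu(f)-I_\nu(\phi)\}=\int|\hat f-\hat\phi|^2-2\int(\hat t_\nu-\hat\phi)\operatorname{Re}(\hat f-\hat\phi), \tag{8}$$

where $(\hat f-\hat\phi)(\xi)=e^{-(1-\rho^2)\xi^2/2}d_M(\rho\xi)$. Since $t_\nu$ is a normal scale mixture with variance one, Jensen's inequality gives $0<\hat t_\nu(\xi)-\hat\phi(\xi)\le1$ for $\xi\ne0$. Part (b) follows from

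$$d_M(s)=O(|s|^3),\qquad \operatorname{Re}d_M(s)=(\mathbb EM^4-3)s^4/24+O(s^6). \tag{9}$$

For (a) take $x>0$, and write $d=d_{B_x}$ and $a(s)=s^2\min(1,x^2s^2)$. The function $G(y)=\cos y-1+y^2/2$ is comparable to $\min(y^2,y^4)$, so $\mathbb EG(sB_x)$ is comparable to $a(s)$. Moreover

$$\operatorname{Re}d(s)=\mathbb EG(sB_x)-\mathbb EG(sZ),\qquad 0\le\mathbb EG(sZ)\le\min(s^2,s^4),$$

and $|\operatorname{Im}d(s)|\le C\min(s^2,x|s|^3)$. Hence $|\operatorname{Re}d(s)|\le Ca(s)$ and $|d(s)|^2\le Cs^2a(s)$.

There is also $s_0>0$ such that $\operatorname{Re}d(s)\ge ca(s)$ for $|s|\le s_0$, uniformly in the admitted $x$. For large $x$ this follows from $s^4/a(s)=\max(s^2,x^{-2})$. On the remaining compact range it follows from (9), because $m_4(x)\ge c$ there.

Finally, $a(\rho\xi)\le(1+\xi^4)a(\rho)$ for all $\xi$, and $a(\rho\xi)\ge a(\rho)$ for $|\xi|\ge1$. Splitting the second integral in (8) at $|\xi|=s_0/\rho$ bounds (8) by $a(\rho)\{C\rho^2-c+o(1)\}$ as $\rho\to0$, uniformly in $x$. □

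Part (b) covers the horizontal projection and every contamination in $(\epsilon^*,1/2]$. So $I_\nu$ reaches the limit set by Corollary 1.

Table 1 of Nason (2001) reports numerically that the critical contamination falls with $\nu$, reaching $0.01$ at $\nu=23962$. Proposition 1 shows that the exact threshold is $\epsilon^*$ for every finite $\nu$. The initial dip becomes arbitrarily shallow as $\nu$ grows, which may explain the table.

## 5 Conclusions and further work

Among convex indices of sphered one-dimensional projections, subject to the continuity condition in Theorem 2, $\epsilon^*$ is the largest contamination up to which clusters of every separation can be protected. Going a small amount $\Delta$ further sacrifices separations up to order $\Delta^{3/4}$. A design that avoids this must give up convexity or standardization by the mean and variance.

Theorem 2(a) produces a switch at some admitted contamination, not necessarily the largest. Our constants are not explicit, and the measure $\pi$ is obtained by duality. An explicit representation would be interesting, as would results for non-normal clusters and for projections into two or more dimensions.

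## A Proof of the mixture representation

We pass to a dual statement about solutions of the Ornstein–Uhlenbeck equation. We show that such a solution is controlled by its values on outlying projections (A.2), that it cannot decay too quickly (A.3), and that its fourth Hermite component then dominates (A.4).

The problem resembles control of the heat equation by non-negative controls, which also requires a waiting time (Lohéac, Trélat and Zuazua, 2017). We borrow three standard devices. The operator $W$ below is a Wronskian transformation as in Crum (1955). The iteration in Lemma 2 follows the telescoping method for observability (see Phung and Wang, 2013). The time $\tau$ in Lemma 4 is chosen in the manner of a Pólya peak.

### A.1 Reduction to a maximum principle

Define

$$P_tg(x)=\mathbb Eg\{e^{-t}x+(1-e^{-2t})^{1/2}Z\},\qquad Lu=u''-xu',$$

$$Su(x)=\mathbb Eu(B_x)=\frac{u(x)+x^2u(-1/x)}{1+x^2}.$$

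Then $\partial_tP_tg=LP_tg$ for $t>0$. Let $\kappa\in[1,x_*)$ satisfy $1/(1+\kappa^2)=\epsilon^*+\Delta$.

**Proposition 2 (Maximum principle)** *Let $g$ be bounded and continuous, $T\ge0$ and $u_t=P_{t+3}g$. Suppose that*

$$Su_t(x)\le0\qquad(|x|\ge\kappa,\ -3\le t\le T+4), \tag{10}$$

*and that $\mathbb Eu_{T+4}(M)>0$ for some sphered $M$. Then $e^T\le C\Delta^{-3/4}$.*

**Proof:** (of Theorem 1). Choose $A>e^7\max(C,1)$, with $C$ from Proposition 2, and put $T'=\log s_\Delta$. For $|x|\ge\kappa$ and $0\le t\le T'$, let $Q_{x,t}$ be the law of $e^{-t}B_x+(1-e^{-2t})^{1/2}Z$. Adjoin a point $x=\infty$ with $B_\infty=0$. The parameter space is then compact and $Q_{x,t}$ is weakly continuous on it. So the mixtures of these laws form a weakly compact convex set.

Suppose that the law of $e^{-T'}M+(1-e^{-2T'})^{1/2}Z$ lies outside this set. The Hahn–Banach theorem gives a bounded continuous $g$ with

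$$\int g\,dQ_{x,t}\le0<\mathbb EP_{T'}g(M)\qquad\text{for all }x,t.$$

This contradicts Proposition 2 with $T=T'-7$.

The law is therefore a mixture. It has second moment one, as does each $Q_{x,t}$ with $x$ finite, whereas $Q_{\infty,t}$ has second moment less than one. So $x=\infty$ receives no mass.

Now transform both sides by $X\mapsto rX+(1-r^2)^{1/2}Z'$, where $r=\rho s_\Delta$ and $Z'$ is a new independent standard normal variable. This gives (5) with $s=s_\Delta e^{-t}$. □

From now on we assume the hypotheses of Proposition 2. Set

$$b(t)=\sup\{\mathbb Eu_t(M):M\text{ sphered}\}.$$

The semigroup preserves sphered laws, so $b$ is non-increasing. It is finite and positive on $[-3,T+4]$. Rescale $g$ so that $b(0)=1$.

Let $\mathcal N$ be the span of $x$ and $x^2-1$. This space is invariant under $L$ and $P_t$, and its elements have mean zero under every sphered law. Write

$$|u|_R=\inf_{p\in\mathcal N}\ \sup_{-R\le x\le R}|u(x)-p(x)|.$$

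Let $\|u\|_R$ be the same quantity with the supremum over the complex disc $|\zeta|\le R$. Each $u_t$ with $t>-3$ is entire.

Until the last step of the proof, (10) is used only for $|x|\ge x_*$. The constants therefore do not depend on $\Delta$.

### A.2 Control by outlying projections

**Lemma 1 (Smoothing)** *There is an absolute $\beta>0$ such that, for $-3\le t\le T+3$ and $0<h\le1/2$,*

$$\|u_{t+h}\|_R\le e^{C_R/h}b(t),\qquad b(t+1)\le e^{-\beta}b(t),\qquad b(t)\le2|u_t|_2. \tag{11}$$

**Proof:** The supremum of $\mathbb Eu_t(X)$ given $(\mathbb EX,\mathbb EX^2)$ is a bounded concave function of these two moments. Take a supergradient at the interior point $(0,1)$ and apply it to point masses. This gives $p\in\mathcal N$ with

$$w:=b(t)+p-u_t\ge0. \tag{12}$$

Let $k_h(x,y)$ be the kernel of $P_h$, a normal density in $y$ with variance $\sigma_h^2=1-e^{-2h}\ge h$. We have

$$|k_h(\zeta,y)|\le k_h(\operatorname{Re}\zeta,y)\exp\{(\operatorname{Im}\zeta)^2/(2\sigma_h^2)\}.$$

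Since $\sigma_1^2-\sigma_h^2\ge c$, comparison of normal densities gives $|k_h(\zeta,y)|\le e^{C_R/h}k_1(x,y)$ for $|\zeta|\le R$, $|x|\le2$ and all real $y$.

Every sphered law puts mass at least $3/4$ on $[-2,2]$. Also $\inf_M\mathbb EP_1w(M)=b(t)-b(t+1)$. Hence

$$\sup_{|\zeta|\le R}|P_hw(\zeta)|\le e^{C_R/h}\min_{[-2,2]}P_1w\le\tfrac43e^{C_R/h}\{b(t)-b(t+1)\}.$$

The first assertion follows because $u_{t+h}=b(t)+P_hp-P_hw$. The second follows because (10) gives

$$b(t)\le SP_{1/2}w(2)\le C\{b(t)-b(t+1)\}.$$

For the third, suppose that $|u_t-p|\le a$ on $[-2,2]$ for some $p\in\mathcal N$. For $|x|\ge2$, (10) gives $(u_t-p)(x)\le-x^2(u_t-p)(-1/x)\le ax^2$. Thus $u_t-p\le a(1+x^2)$ everywhere, and $b(t)\le2a$. □

Let $\bar u_t$ be the even part of $u_t$, and put

$$D(x,t)=-S\bar u_t(x)=-\tfrac12\{Su_t(x)+Su_t(-x)\}.$$

This is non-negative for $x\ge\kappa$.

**Lemma 2 (Observation)** *There is an absolute $\Lambda>0$ such that, for $0\le t\le T$,*

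$$b(t)\le C\int_{t+1}^{t+2}\!\!\int_2^5D(x,s)\,dx\,ds, \tag{13}$$

$$b(t)\le e^\Lambda b(t+1),\qquad\|u_t\|_R\le C_Rb(t). \tag{14}$$

*In particular $|D(x,t)|\le Cb(t)$ for $1\le x\le5$.*

**Proof:** *Step 1: an equation for the observed values.* On $2\le x\le5$ put

$$F(x,t)=-(x+1/x)Su_t(x)=-u_t(x)/x-xu_t(-1/x)\ge0.$$

The functions $u_t(x)/x$ and $xu_t(-1/x)$ are annihilated by $\partial_t-L_1$ and $\partial_t-L_2$ respectively, where

$$L_1=\partial_x^2+(2/x-x)\partial_x-1,\qquad L_2=x^4\partial_x^2+x\partial_x-1 .$$

Define $Wu=(1+x^2)u''-2xu'+2u$. Its kernel is $\mathcal N$, and $(Wu)'=(1+x^2)u'''$. With $z=x-1/x$, direct differentiation gives

$$(L_2-L_1)(u/x)=zWu,\qquad WL=\tilde LW,\qquad\tilde L=\partial_x^2-\Big(x+\frac{4x}{1+x^2}\Big)\partial_x .$$

Writing $L_3\psi=z\tilde L(\psi/z)$, we conclude that

$$(\partial_t-L_2)F=zWu_t,\qquad(\partial_t-L_3)(\partial_t-L_2)F=0. \tag{15}$$

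*Step 2: earlier values are bounded by later ones.* Fix $-1\le t\le T+1$ and let $\chi(x)=\{(x-2)(5-x)\}^6$. Consider the formal adjoints $R_1=L_2^*+L_3^*$ and $R_2=L_2^*L_3^*$. They have orders two and four and positive leading coefficients. So $R_1\chi$ and $R_2\chi$ are positive just inside both ends of $[2,5]$. It follows that both are at least $-C_0\chi$ on the whole interval, for some $C_0>0$.

Let $\alpha$ solve $\alpha''=C_0(\alpha'+\alpha)+1$ on $[0,2]$, with $\alpha(0)=\alpha'(0)=0$. Then $\alpha,\alpha'\ge0$ there. Extend $\alpha$ smoothly to $[0,3]$ so that it vanishes near $3$. Integration by parts in the second equation of (15) gives

$$\int_0^3\!\!\int_2^5F(x,t-1+s)\{\alpha''\chi+\alpha'R_1\chi+\alpha R_2\chi\}\,dx\,ds=0.$$

The expression in braces is bounded, and it is at least $\chi$ when $s\le2$. Since $F\ge0$,

$$\int_{t-1}^{t+1}\!\!\int_3^4F\le C\int_{t+1}^{t+2}\!\!\int_2^5F. \tag{16}$$

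*Step 3: recovering $b$.* Let $\Omega>0$ be any upper bound for the left side of (16). We claim that $b(t)\le C\Omega$, and may assume that $\Omega\le b(t)$.

Take $s\in[t-1/2,t]$ and $0<h\le1/2$, and put $N=b(s-h)\ge\Omega$. By (11) and Cauchy's estimates, the third derivatives of $F$ in $(x,t)$ are bounded by $e^{C/h}N$ on $[3,4]\times[s,s+h]$. Here time derivatives are replaced by powers of $L$, and elements of $\mathcal N$ contribute nothing.

Apply Taylor's theorem on a square of side $\ell\le h$ within this rectangle, and use equivalence of norms on quadratic polynomials. Every derivative of $F$ of order at most two is then bounded on the square by $C\ell^{-4}\Omega+\ell e^{C/h}N$. Choose $\ell=h(\Omega/N)^{1/5}$. The first equation of (15) gives

$$|Wu_s|\le e^{C/h}\Omega^{1/5}N^{4/5}\quad\text{on }[3,4].$$

Also $|Wu_s|\le e^{C/h}N$ on $|\zeta|\le5$, by (11).

We use the following case of the two-constants theorem (Ransford, 1995, Section 4.3). If a holomorphic function is bounded by $1$ on $|\zeta|\le5$ and by $\delta\le1$ on $[3,4]$, then it is bounded by $\delta^{\theta_0}$ on $[-2,2]$, where $\theta_0\in(0,1)$ is absolute.

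Furthermore $|u|_2\le C\sup_{[-2,2]}|Wu|$. To see this, subtract the element of $\mathcal N$ with the same value and derivative as $u$ at zero, and solve the differential equation. With $\theta=\theta_0/5$, the last part of (11) now gives

$$b(s)\le e^{C/h}\Omega^\theta b(s-h)^{1-\theta}.$$

Take $h_j=(\theta/4)(1-\theta/2)^j$, $s_0=t$ and $s_{j+1}=s_j-h_j$. All the $s_j$ lie in $[t-1/2,t]$. The bounded sequence $y_j=\log\{b(s_j)/\Omega\}$ satisfies $y_j\le C/h_j+(1-\theta)y_{j+1}$. Therefore

$$y_0\le C\sum_{j\ge0}(1-\theta)^j/h_j\le C,$$

which proves the claim.

Together with (16), and $F\le CD$ on $[2,5]$, this proves (13) for $-1\le t\le T+1$. By (11) the integrand in (13) is at most $Cb(s-1/2)\le Cb(t+1/2)$. So $b(t)\le Cb(t+1/2)$ on this range. Both parts of (14) follow, the second by another use of (11). □

### A.3 Excluding rapid decay

Let $K_\lambda(x)={}_1F_1(-\lambda/2;1/2;x^2/2)$ be the even solution of $(L+\lambda)K=0$ with $K(0)=1$. For $\lambda>0$ it has exactly $\lceil\lambda/2\rceil$ positive zeros (Olver *et al.*, 2010, Section 13.9(i)).

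**Lemma 3 (Sign change)** *For every $\lambda>4$, the function $SK_\lambda$ takes both signs on $[x_*,\infty)$. Consequently, for each compact $J\subset(4,\infty)$ there are $R\ge5$ and $C_J$ such that*

$$|V|_R\le C_J|(L+\lambda)V|_R \tag{17}$$

*whenever $\lambda\in J$ and $V$ is smooth and even, with $SV\le0$ on $[x_*,\infty)$.*

**Proof:** Write $K=K_\lambda=\sum a_ix^{2i}$, where

$$a_0=1,\qquad a_{i+1}=\frac{2i-\lambda}{(2i+1)(2i+2)}a_i .$$

Let $\sigma$ be the sign of $K$ near infinity. The recursion shows that $\sigma K(x)/x^2\to\infty$, so $\sigma SK(x)\to\infty$. We need a point of $[x_*,\infty)$ where $\sigma SK<0$.

Suppose that $4<\lambda\le6$. Then $a_3<0$, $a_i\le0$ for $i\ge3$, and $\sigma=-1$. Also

$$\sum_ia_i\mathbb EZ^{2i}=\sum_i(-1)^i\binom{\lambda/2}{i}=0.$$

Hence $SK(x_*)=\sum_{i\ge3}a_i(\mathbb EB_*^{2i}-\mathbb EZ^{2i})>0$ by (4).

Suppose that $\lambda>6$, and put $j=\lceil\lambda/2\rceil\ge4$. The function $\psi=Ke^{-x^2/4}$ satisfies $\psi''+q\psi=0$, where $q=\lambda+1/2-x^2/4$. Let $x_1$ maximize $|\psi|$ between its last two zeros. Then $K(x_1)$ has sign $-\sigma$.

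We have $q(x_1)>0$, since otherwise $|\psi|$ would be convex and increasing beyond $x_1$. On $[0,x_1]$ the function $\psi^2+\psi'^2/q$ has derivative $-q'\psi'^2/q^2\ge0$. It starts at $1$, so $|K(x_1)|\ge e^{x_1^2/4}$.

To locate $x_1$, write $\psi=r\cos\vartheta$ and $\psi'=-r\omega\sin\vartheta$, with $\omega^2=\lambda+1/2$ and $\vartheta(0)=0$. Then

$$\vartheta'=\omega\sin^2\vartheta+(q/\omega)\cos^2\vartheta\le\omega,$$

with equality at zeros of $\psi$. Thus $\vartheta(x_1)=(j-1)\pi$, and

$$x_1^2\ge\frac{(j-1)^2\pi^2}{2j+1/2}>10.$$

Finally, $\mathcal E=K^2+K'^2/\lambda$ satisfies $\mathcal E'\le2x\mathcal E$ for $x\ge0$, so $|K(x)|\le e^{x^2/2}$. Therefore

$$x_1^2|K(1/x_1)|\le x_1^2e^{1/20}<e^{x_1^2/4}\le|K(x_1)|,$$

and $\sigma SK(x_1)<0$, as required.

For (17), continuity and compactness give $R\ge5$ and $c_J>0$ such that every $SK_\lambda$ with $\lambda\in J$ takes values above $c_J$ and below $-c_J$ on $[x_*,R]$. Put $d=|(L+\lambda)V|_R$. Since $(L+\lambda)(x^2-1)=(\lambda-2)(x^2-1)$, we may subtract a multiple of $x^2-1$ from $V$ so that $|(L+\lambda)V|\le d$ on $[-R,R]$.

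Solving this differential equation gives $|V-V(0)K_\lambda|\le C_Jd$ on $[-R,R]$. Hence $V(0)SK_\lambda\le C_Jd$ on $[x_*,R]$. Both signs occur, so $|V(0)|\le C_Jd$, and (17) follows. □

**Lemma 4 (Slow decay)** *There is an absolute $n_0$ such that, for every integer $n\ge n_0$ with $2n^2\le T$, some $\tau\in[n^2,2n^2]$ satisfies $b(\tau)\ge e^{-5\tau}$.*

**Proof:** Let $\tau$ maximize $b(j)e^{9j/2}j^n$ over the integers $1\le j\le2n^2$. Comparison with $j=1$ gives $b(\tau)\ge e^{-\Lambda-9\tau/2}\tau^{-n}$. For large $n$ this proves the lemma, provided that $\tau\ge n^2$.

Suppose that $\tau<n^2$. Comparison with $j=\tau+1$ gives $(1+1/\tau)^n\le e^\Lambda$, so $n/\tau\le2\Lambda$. Hence

$$\lambda:=9/2+n/\tau\in J:=[9/2,\ 9/2+2\Lambda].$$

For $|s|\le\sqrt n+3$ and large $n$ we have $n\log(1+s/\tau)=ns/\tau+O(1)$. Maximality of $\tau$ and monotonicity of $b$ give

$$b(\tau+s)\le Ce^{-\lambda s}b(\tau)\qquad(|s|\le\sqrt n+2). \tag{18}$$

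Put $\gamma=n^{-1/4}$ and $\omega(s)=e^{\lambda s-\gamma|s|}/b(\tau)$, and define

$$V=\int_{-\sqrt n}^{\sqrt n}\omega(s)\bar u_{\tau+s}\,ds,\qquad m=\int_{-\sqrt n}^{\sqrt n}\omega(s)b(\tau+s)\,ds.$$

The interval $[-1,0]$ shows that $m\ge c$. The function $V$ is even, and $SV\le0$ on $[x_*,\infty)$.

Take $R$ from Lemma 3. Since $L\bar u_t=\partial_t\bar u_t$ and $|\lambda\omega-\omega'|\le\gamma\omega$, integration by parts with (14) and (18) gives

$$|(L+\lambda)V|_R\le C(\gamma m+e^{-1/\gamma}).$$

On the other hand, multiply (13) at time $\tau+s$ by $\omega(s)$ and integrate. Shifting $s$ by at most $2$ changes $\omega$ by a bounded factor. The overhang $[\sqrt n,\sqrt n+2]$ is controlled by (14) and (18). Thus

$$m\le-C\int_2^5SV(x)\,dx+Ce^{-1/\gamma}\le C|V|_R+Ce^{-1/\gamma}.$$

Now (17) yields $m\le C(\gamma m+e^{-1/\gamma})$. For large $n$ this contradicts $m\ge c$. □

### A.4 The fourth- and sixth-order terms

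Let $\mathrm{He}_i$ be the monic Hermite polynomials for the weight $\phi$. Define

$$\ell_{x,\rho}(y)=\frac{f_{B_x,\rho}(y)+f_{B_x,\rho}(-y)}{2\phi(y)},\qquad \ell^*_\rho=\ell_{x_*,\rho},\qquad Q(\xi)=\xi^6e^{-\xi^2/4}.$$

**Lemma 5 (Likelihood ratios)** *There are absolute constants $t_0,y_0\ge1$ such that, for $0<\rho\le e^{-t_0}$, $0<\rho'\le e^{-t_0}\rho$, $1\le x\le5$ and all $y$,*

$$\Big|\ell_{x,\rho}(y)-\ell^*_\rho(y)-\frac{m_4(x)}{24}\rho^4\mathrm{He}_4(y)1_{\{|\rho y|\le1\}}\Big|\le CQ(\rho y)+C\rho^61_{\{|y|\le y_0\}}, \tag{19}$$

$$\ell^*_{\rho'}(y)-\ell^*_\rho(y)\ge cQ(\rho y)-C\rho^61_{\{|y|\le y_0\}}. \tag{20}$$

**Proof:** With $\xi=\rho y$,

$$\ell_{x,\rho}(y)=(1-\rho^2)^{-1/2}\,\mathbb E\Big[\cosh\Big(\frac{\xi B_x}{1-\rho^2}\Big)\exp\Big\{-\frac{\xi^2+\rho^2B_x^2}{2(1-\rho^2)}\Big\}\Big]. \tag{21}$$

This is smooth in $(x,\rho,\xi)$. For $\rho\le1/2$ it lies between $ce^{-\xi^2}$ and $Ce^{-\xi^2/4}$.

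Mehler's formula $f_{B_x,\rho}/\phi=\sum_i\rho^i\,\mathbb E\mathrm{He}_i(B_x)\,\mathrm{He}_i/i!$ supplies its Taylor expansion, because $\rho^i\mathrm{He}_i(y)$ is homogeneous of degree $i$ in $(\rho,\xi)$. For $|\xi|\le1$ we obtain

$$\ell_{x,\rho}(y)=1+\frac{m_4(x)}{24}\rho^4\mathrm{He}_4(y)+\frac{\mathbb E\mathrm{He}_6(B_x)}{720}\rho^6\mathrm{He}_6(y)+O(\rho^8+\xi^8). \tag{22}$$

This expansion and the upper bound on (21) prove (19).

At $x_*$ we have $m_4=0$ and $\mathbb E\mathrm{He}_6(B_*)=-4$. So there are $y_0\ge1$ and $\xi_0>0$ such that $1-\ell^*_\rho(y)\ge c\xi^6$ when $|y|\ge y_0$ and $|\xi|\le\xi_0$.

At $\rho=0$, expression (21) for $x_*$ is $e^{-\xi^2/2}\mathbb E\cosh(\xi B_*)$. By (4) this is less than one for $\xi\ne0$. Continuity and the upper bound on (21) therefore give, for all small enough $\rho$,

$$1-\ell^*_\rho(y)\ge c\min(1,\xi^6)\qquad(|y|\ge y_0). \tag{23}$$

Also, (22) and boundedness give $|1-\ell^*_\rho(y)|\le C\rho^6(1+y^6)$ for every $y$, and likewise for $\rho'$. This proves (20) for $|y|\le y_0$.

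Take $e^{t_0}\ge3$. If $|\xi|$ exceeds a large absolute constant $\xi_1$, the left side of (20) is at least $ce^{-\xi^2/9}-Ce^{-\xi^2/4}\ge Q(\xi)$. In the remaining region, $|y|>y_0$ and $|\xi|\le\xi_1$, it is at least $c\min(1,\xi^6)-Ce^{-6t_0}\xi^6$ by (23). Taking $t_0$ large completes the proof. □

**Lemma 6 (Expansion)** *If $T\ge2t_0$, there is a number $k$ with $|k|\le C$ such that*

$$|D(x,t)-k\,m_4(x)e^{-4t}|\le C\{e^{-6t}+b(T)\} \tag{24}$$

*for $1\le x\le5$ and $t_0\le t\le T-t_0$.*

**Proof:** Take $w\ge0$ from (12) at time zero. It has at most quadratic growth. With $\rho=e^{-t}$,

$$D(x,t)=\int\ell_{x,\rho}\,w\phi-1 .$$

Since $D(x_*,1)\le C$, the lower bound on (21) gives $\int_{|y|\le y_0}w\phi\le C$.

Integrate (20) against $w\phi$ with $\rho'=e^{-T}$, and use $D(x_*,T)\le Cb(T)$. This gives

$$D(x_*,t)+c\int Q(\rho y)w(y)\phi(y)\,dy\le C\{\rho^6+b(T)\}. \tag{25}$$

Both terms on the left are non-negative. Integrating (19) therefore proves (24) with $k$ replaced by

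$$k(\rho)=\frac1{24}\int_{|y|\le1/\rho}\mathrm{He}_4\,w\phi .$$

It remains to remove the dependence on $\rho$. For $\rho_1\le\rho_2\le2\rho_1$ in the permitted range, (25) gives

$$|k(\rho_1)-k(\rho_2)|\le C\rho_1^{-4}\int_{1/2\le|\rho_1y|\le1}w\phi\le C\{\rho_1^2+b(T)\rho_1^{-4}\}.$$

Dyadic summation yields $|k(\rho_1)-k(\rho_2)|\le C\{\rho_2^2+b(T)\rho_1^{-4}\}$ for all $\rho_1\le\rho_2$ in the range.

Let $\rho_0$ be the point of the range nearest to $b(T)^{1/6}$, and set $k=k(\rho_0)$. If $\rho>\rho_0$ then $b(T)\le\rho_0^6$, and if $\rho<\rho_0$ then $\rho_0^6\le b(T)$. In both cases

$$\rho^4|k(\rho)-k|\le C\{\rho^6+b(T)\}.$$

This proves (24). Taking $x=5$ and $t=t_0$ in (24) shows that $|k|\le C$. □

**Proof:** (of Proposition 2). Since $\Delta<1$, we may assume that $T$ exceeds any fixed absolute constant. Write $k_+=\max(k,0)$. Substituting (24) into (13), and noting that $m_4>0$ on $[2,5]$, gives

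$$b(t)\le C\{k_+e^{-4t}+e^{-6t}+b(T)\}\qquad(t_0\le t\le T-t_0-2).$$

By (11), $b(T)\le e^{-\beta\lfloor T-t\rfloor}b(t)$. So the last term can be absorbed when $T-t$ is at least an absolute constant $t_1$:

$$b(t)\le C_1(k_+e^{-4t}+e^{-6t})\qquad(t_0\le t\le T-t_1). \tag{26}$$

In particular $b(T)\le b(T-t_1)\le Ce^{-4T}$.

Fix an absolute integer $n\ge n_0$ with $n^2\ge t_0$ and $C_1e^{-n^2}\le1/2$. At the time $\tau$ given by Lemma 4, (26) implies that

$$k\ge e^{-\tau}/(2C_1)\ge e^{-2n^2}/(2C_1).$$

So $k$ is bounded below by a positive absolute constant.

Finally use (10) at $x=\pm\kappa$ and $t=2T/3$. By (3) and (24),

$$0\le D(\kappa,2T/3)\le-c\Delta e^{-8T/3}+Ce^{-4T}.$$

Hence $e^{4T/3}\le C/\Delta$, which is the required bound. □
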